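# Thinned Covers Characterize Best-Arm Identification under Mediators' Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In best-arm identification under mediators' feedback, the learner reaches the $K$ arms only through a set of stochastic policies. The sample complexity of this problem is known in the limit of vanishing risk $\delta$. At a fixed risk, the limiting formula can be too small by a factor $\log K$, and the true order was known only for special sets of mediators. We determine it for **every** set of mediators and every $\delta\le 1/100$, up to a constant factor in the $\log(1/\delta)$ term and a factor $O((\log\log K)^3)$ in the remaining term. That term is a new quantity, the *thinned covering number*, which measures the cost of covering most of a random subset of the arms. The characterization holds instance by instance and in the minimax PAC sense, and it also covers every feedback graph. It implies that, for some mediators, every strategy that recommends the empirically best arm, including Track and Stop, is suboptimal by a factor $(\log K)^{1/2-o(1)}$.

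## 1. Introduction

In fixed-confidence best-arm identification (BAI), a learner samples $K$ unknown distributions until it can name the one with the largest mean, with error probability at most $\delta$. Poiani, Metelli and Restelli (2023) and Reddy et al. (2023) studied a learner that cannot choose the arm. It chooses a *mediator*, which draws an arm from its own policy. The basic question is how much this loss of control costs. Both works answer it as $\delta\to0$, where the optimal sample complexity is $T^*\log(1/\delta)$ for an explicit characteristic time $T^*$.

At a fixed risk, this answer misses an effect of partial control. Consider finding an $\varepsilon$-optimal arm in the following settings.

- **Full control.** There is one mediator for each arm. The complexity is of order $K\varepsilon^{-2}\log(1/\delta)$ (Even-Dar et al., 2002; Mannor and Tsitsiklis, 2004).
- **Off-policy learning.** A single mediator plays uniformly. The complexity is of order $K\varepsilon^{-2}\log(K/\delta)$.
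- **Active off-policy learning.** Several mediators with overlapping policies are available. Change of measure gives a lower bound, and a union bound over the arms gives an upper bound. The two differ by a factor $\log K$.

The first two settings have the same asymptotic order. They differ in whether the learner can *concentrate* its samples on the few arms that look good by chance. We show that a one-shot covering game measures this ability for arbitrary mediators $\boldsymbol\pi$.

Let $\rho(\boldsymbol\pi)$ be the fractional covering number and $\Lambda(\boldsymbol\pi)$ the thinned covering number, both defined below. For Gaussian rewards, the minimax number $N$ of queries needed to find an $\varepsilon$-optimal arm satisfies

$$
\frac{\rho(\boldsymbol\pi)\log(1/\delta)+\Lambda(\boldsymbol\pi)}{\varepsilon^2}\;\lesssim\;N\;\lesssim\;\frac{\rho(\boldsymbol\pi)\log(1/\delta)+\ell^3\Lambda(\boldsymbol\pi)}{\varepsilon^2},
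\qquad \ell=1+\log\log(eK).
$$

The same formula, with each arm rescaled by its gap, gives the best expected stopping time on any single instance. Thus $\Lambda/\rho$ locates, up to $\ell^3$, the value of $\log(1/\delta)$ at which the asymptotic theory gives the right order.

The main difficulty is the upper bound. The game describes how to cover a *random* set, whereas the candidates in a real run include an arbitrary set of good arms. A selection theorem (Theorem 3) bridges the two.

## 2. Preliminaries and Backgrounds

### 2.1 Fixed-Confidence Best-Arm Identification

There are $K\ge2$ arms, and arm $a$ gives independent $\mathcal N(\mu_a,1)$ rewards. The upper bounds use only that the rewards are 1-sub-Gaussian. A strategy consists of a sampling rule, a stopping time $\tau$ and a recommendation $\hat a$.

A strategy is *$\delta$-correct* if, on every $\boldsymbol\mu\in\mathbb R^K$ with a unique best arm, it stops almost surely and errs with probability at most $\delta$. It is *$(\varepsilon,\delta)$-PAC* if, on every $\boldsymbol\mu\in[0,1]^K$, it stops almost surely and $\mu_{\hat a}\ge\max_a\mu_a-\varepsilon$ with probability at least $1-\delta$.

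For a fixed instance we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. We put $\Delta_a=\mu_1-\mu_a$ for $a\ge2$ and $\Delta_1=\Delta_2$, and assume $\Delta_K\le1$.

Throughout, $\delta\le1/100$, $\varepsilon\le1/6$, $h=\log(eK)$ and $\ell=1+\log h$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. The probability simplex on $[n]$ is $\Sigma_n$. A *$p$-random set* contains each arm independently with probability $p$.

### 2.2 Best-Arm Identification under Mediators' Feedback

At each step the learner queries one of $E$ mediators. Mediator $e$ draws a set $O\subseteq[K]$ from a fixed law, independently of the past. It reports $O$ and one fresh reward from each arm in $O$. We write $\pi_e(a)=\mathbb P(a\in O)$.

The model of Poiani et al. is the case $|O|=1$. A feedback graph is the case where $O$ is deterministic. The matrix $\boldsymbol\pi=(\pi_e(a))$ is known, except in Appendix C.

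**Assumption 1.** Every arm has $\pi_e(a)>0$ for some $e$.

We study two benchmarks:

$$
V(\boldsymbol\mu,\boldsymbol\pi,\delta)=\inf_{\delta\text{-correct}}\mathbb E_{\boldsymbol\mu}[\tau],
\qquad
N(\boldsymbol\pi,\varepsilon,\delta)=\inf_{(\varepsilon,\delta)\text{-PAC}}\ \sup_{\boldsymbol\mu\in[0,1]^K}\mathbb E_{\boldsymbol\mu}[\tau].
$$

In $V$, the strategy may be tuned to $\boldsymbol\mu$, but it must be correct on all instances.

Let $A$ be a nonnegative $E\times K$ matrix with no zero column, and let $A_a(\omega)=\sum_e\omega_eA_{ea}$. The *covering cost* of $z\in\mathbb R_+^K$ is

$$
\rho_A(z)=\min\{t\ge0:\ \text{some }\omega\in\Sigma_E\text{ has }tA_a(\omega)\ge z_a\text{ for all }a\}.
$$

It is monotone, homogeneous and subadditive in $z$. For a set $I$ we write $\rho_A(I)=\rho_A(\mathbf 1_I)$, and $\rho(A)=\rho_A([K])$.

An instance is described by the matrix $A^{\boldsymbol\mu}_{ea}=\pi_e(a)\Delta_a^2$. With $\tilde\pi_a(\omega)=\sum_e\omega_e\pi_e(a)$, the Gaussian characteristic time of Poiani et al. is

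$$
T^*(\boldsymbol\mu,\boldsymbol\pi)=\min_{\omega\in\Sigma_E}\max_{a\ne1}\frac{2}{\Delta_a^2}\Big(\frac1{\tilde\pi_1(\omega)}+\frac1{\tilde\pi_a(\omega)}\Big).
$$

Since $\rho(A^{\boldsymbol\mu})=\min_\omega\max_a1/(\tilde\pi_a(\omega)\Delta_a^2)$, we have

$$
2\rho(A^{\boldsymbol\mu})\le T^*(\boldsymbol\mu,\boldsymbol\pi)\le4\rho(A^{\boldsymbol\mu}).\tag{1}
$$

## 3. On the Statistical Complexity

For a density $p\in[1/K,1]$, a budget $t\ge0$ and a $p$-random set $S$, define

$$
v_A(t,p)=\min_{q\in\Sigma_K,\ \|q\|_\infty\le p}\ \mathbb E\Big[\max_{\omega\in\Sigma_E}\ \frac1p\sum_{a\in S}q_a\min\{1,tA_a(\omega)\}\Big].\tag{2}
$$

The min-player spreads weight over at least $1/p$ arms. Each arm then survives with probability $p$. The max-player sees the survivors and covers as much of their weight as the budget allows. The **thinned covering number** is

$$
\Lambda(A)=\sup_{1/K\le p\le1}\kappa_A(p)\log\frac ep,
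\qquad\text{where}\quad\kappa_A(p)=\min\{t:\ v_A(t,p)\ge1/2\}.
$$

A max-player who ignores $S$ gets $v_A(t,p)\ge\min\{1,t/\rho(A)\}$. Equality holds at $p=1$ by the minimax theorem. Hence

$$
\kappa_A(p)\le\kappa_A(1)=\rho(A)/2,\qquad \rho(A)/2\le\Lambda(A)\le h\,\rho(A)/2.\tag{3}
$$

Multiplying $A$ by $s>0$ divides $\rho$, $\kappa$ and $\Lambda$ by $s$.

**Theorem 1.** *For every set of mediators and every instance,*

$$
V(\boldsymbol\mu,\boldsymbol\pi,\delta)\ge c\Big(T^*(\boldsymbol\mu,\boldsymbol\pi)\log\frac1\delta+\Lambda(A^{\boldsymbol\mu})\Big),
\qquad
N(\boldsymbol\pi,\varepsilon,\delta)\ge\frac c{\varepsilon^2}\Big(\rho(\boldsymbol\pi)\log\frac1\delta+\Lambda(\boldsymbol\pi)\Big).
$$

The new term has a simple reading. After about $\Delta_a^{-2}\log(1/p)$ observations, a suboptimal arm still looks optimal with probability about $p$. A correct strategy must keep following most of these arms. They form a $p$-random set, so following them costs $\kappa(p)\log(1/p)$.

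### 3.1 Comparison with Classical BAI

Both ends of (3) are attained up to constants, as is every order in between.

**Proposition 2.**

1. *(Full control.) If $A$ is diagonal, then $\Lambda(A)\asymp\rho(A)$.*
2. *(Off-policy learning.) If $E=1$ and the entries of $A$ are $A_{(1)}\le\dots\le A_{(K)}$, then $\Lambda(A)\asymp\max_j\log(ej)/A_{(j)}$.*
3. *(Partial compliance.) If $E=K$ and $\pi_e(a)=\alpha\mathbf 1\{a=e\}+(1-\alpha)/K$ with $1/K\le\alpha\le1$, then $\rho(\boldsymbol\pi)=K$ and $\Lambda(\boldsymbol\pi)\asymp K\log(e/\alpha)$.*

In the third case, the coefficient $\rho$ of $\log(1/\delta)$ does not depend on the compliance rate $\alpha$. The loss of control appears only in $\Lambda$.

## 4. Thin and Select under Mediators' Feedback

The algorithm alternates between thinning the candidates with a statistical test and selecting a subset that is cheap to cover. The selection may discard the best arm. It only has to retain *some* good arm, without knowing which candidates are good. Put $\kappa_A(p)=0$ for $p<1/K$.

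**Theorem 3 (Selection).** *Let $0<p\le1/(32h)$. There is a randomized map $S\mapsto(D,I)$, with $D,I\subseteq S$ and $\rho_A(I)\le4\kappa_A(p)$ always, that has the following property.*

*Let $G\subseteq[K]$ be arbitrary. Let $S=G\cup R$, where $R$ contains each $b\notin G$ independently with an arbitrary probability $\theta_b\le p^9$. Then, with probability at least $1-10\sqrt p$:*

- *$D\subseteq G$;*
- *if $G\ne\emptyset$, then $D\cup I$ meets $G$.*

The arms in $D$ are declared good, and those in $I$ are kept for further sampling.

We use this map in a subroutine called Search. Its inputs are a risk $\delta$, baselines $\bar\mu_a$ and signed widths $w_a$ with $0<|w_a|\le1$. Define

$$
\nu_a=(\mu_a-\bar\mu_a)/w_a,\qquad A_{ea}=\pi_e(a)w_a^2.
$$

Search should return only arms with $\nu_a>0$, and it should return one whenever $\max_a\nu_a\ge1$.

Let $u_k=2^k\log(22h/\delta)$ and $p_k=e^{-u_k}$, and let $J$ be the first $k\ge1$ with $p_k<1/K$. Let $g_1=1/2$ and $g_k=1/(2J)$ for $k\ge2$. The levels $l_0=1$ and $l_k=l_{k-1}-g_k$ are positive for $k\le J$. Starting from $I_0=[K]$, stage $k=1,\dots,J$ runs as follows.

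**Sampling rule.** Let $\omega$ attain $\rho_A(I_{k-1})$. Query $\lceil146\,u_k\,\rho_A(I_{k-1})/g_k^2\rceil$ mediators drawn independently from $\omega$.

**Elimination rule.** Let $n_{k,a}=\lceil72u_k/(g_kw_a)^2\rceil$. An arm $a\in I_{k-1}$ *passes* if it was observed at least $n_{k,a}$ times in this stage and the first $n_{k,a}$ values of $(X-\bar\mu_a)/w_a$ have average at least $l_k+g_k/2$. Apply Theorem 3 with $p=p_k$ to the set $S_k$ of passing arms, obtaining $(D_k,I_k)$.

**Stopping rule and recommendation.** If $D_k\neq\emptyset$, return any of its arms. Otherwise, if $I_k=\emptyset$, return "none". One of the two happens by stage $J$, because $\kappa_A(p_J)=0$.

Our PAC strategy, *Thin and Select*, uses Search to locate the best mean. It keeps an interval $[x,x+L]$, initially $[0,1]$, and an incumbent arm, initially arbitrary. While $L>\varepsilon$, it does the following.

1. Call Search with $\bar\mu_a=x+L/3$, $w_a=L/3$ and risk $\delta\varepsilon/(3L)$.
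2. If an arm is returned, make it the incumbent and increase $x$ by $L/3$.
3. Replace $L$ by $2L/3$.

It then recommends the incumbent.

### 4.1 Theoretical Results

**Theorem 4.** *Thin and Select is $(\varepsilon,\delta)$-PAC. On every run, its number of queries is at most*

$$
\frac C{\varepsilon^2}\Big(\rho(\boldsymbol\pi)\log\frac1\delta+\ell^3\Lambda(\boldsymbol\pi)\Big).
$$

The same subroutine gives the instance-wise counterpart.

**Theorem 5.** *For every set of mediators and every instance,*

$$
V(\boldsymbol\mu,\boldsymbol\pi,\delta)\le C\Big(T^*(\boldsymbol\mu,\boldsymbol\pi)\log\frac1\delta+\ell^3\Lambda(A^{\boldsymbol\mu})\Big).
$$

These bounds match Theorem 1 up to the factor $\ell^3$ on the second term. Thin and Select may stop while ignoring arms that look better than its recommendation. The next result shows that this behavior is needed.

**Theorem 6.** *Let $\delta=1/100$. For arbitrarily large $K$, there are an instance and mediators with $|O|=1$ such that $V\le C\ell^3T^*$ and the following holds. If a $\delta$-correct strategy observes every arm before stopping and recommends an arm of largest empirical mean, then*

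$$
\mathbb E_{\boldsymbol\mu}[\tau]\ge c\,T^*\sqrt{\log K}.
$$

This applies to the generalized likelihood ratio stopping rule of Track and Stop with any sampling rule, even one that knows $\boldsymbol\mu$.

Two limitations remain. First, we do not know the best power of $\ell$. Proposition 8 shows that, in Theorem 4, it cannot be below one. Second, the selection map solves a finite game of very large size, so our algorithm is not computationally efficient. The quantity $\Lambda$ itself can be approximated in polynomial time (Proposition 7).

## Appendix A: Related Works

**Best-Arm Identification.** Median Elimination (Even-Dar et al., 2002) removes the factor $\log K$ under full control. We borrow its idea of conceding a little accuracy at each stage. Jamieson et al. (2013) showed that non-adaptive sampling can require this factor. Garivier and Kaufmann (2016) developed the asymptotic theory, and Simchowitz et al. (2017) studied its limits at moderate confidence.

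Under full control, Aronow et al. (2026) and Yao et al. (2026) proved the gap-entropy conjecture of Chen and Li (2016). Their benchmark averages over relabelings of the arms, so it includes the cost of learning the gap scales. Mediators break this symmetry, and $V$ does not include that cost. We do not claim that a single strategy attains Theorem 5 on all instances.

**Mediators' Feedback and Feedback Graphs.** Poiani et al. (2023), Reddy et al. (2023) and Russo et al. (2025) give asymptotically optimal algorithms. Reddy et al. also give finite-confidence bounds, with a logarithmic gap, for mediators with disjoint supports. They leave overlapping supports open. Chen et al. (2021) use fractional covering numbers for feedback graphs.

The closest result is that of Chen, He and Zhang (2023). For disjoint, fully observed groups of sizes $m_i$, they show that the PAC complexity at constant risk is $\Theta(\varepsilon^{-2}\sum_i\log(m_i+1))$. For such groups, and under full control, the known bounds are sharper than ours by powers of $\ell$. Our results need no structure on the mediators.

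**Other Related Works.** The game (2) is a fractional form of contention resolution (Chekuri et al., 2014). Several tools in our proofs are known:

- Comparing a null instance with a mixture of alternatives is classical, and Chen, He and Zhang also do so.
- Lemma 11 uses tensorization of maximal correlation (Witsenhausen, 1975).
- Lemma 12 is an online scheme in the spirit of Feldman et al. (2016). It adapts the halving algorithm (Littlestone, 1988) and the blocking idea of Rubinstein (2016).
- Lemma 13 is a "less noisy" comparison with an erasure channel, tensorized as in Polyanskiy and Wu (2017).
- Theorem 3 uses minimum-entropy covers (Halperin and Karp, 2005) and pinning (Montanari, 2008; Raghavendra and Tan, 2012).
- Theorem 5 follows the verification approach of Karnin (2016).

## Appendix B: Further Analysis on the Statistical Complexity

Although (2) involves exponentially many sets, its order can be computed efficiently.

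**Proposition 7.** *A randomized algorithm, polynomial in the size of the matrix $A$, approximates $\Lambda(A)$ within an absolute constant factor with probability at least $2/3$.*

Some power of $\ell$ is needed in Theorem 4.

**Proposition 8.** *For arbitrarily large $K$, there are mediators with deterministic sets $O$ such that $N(\boldsymbol\pi,\varepsilon,1/100)\ge c\,\ell\,\Lambda(\boldsymbol\pi)/\varepsilon^2$.*

## Appendix C: Unknown Mediators' Policies

Not knowing the policies adds only a term that is independent of $\varepsilon$.

**Theorem 9.** *There is a strategy that is not given $\boldsymbol\pi$ and has the following property. On every $\boldsymbol\mu\in[0,1]^K$, with probability at least $1-\delta$, it returns an $\varepsilon$-optimal arm within*

$$
\frac C{\varepsilon^2}\Big(\rho(\boldsymbol\pi)\log\frac1\delta+\ell^3\Lambda(\boldsymbol\pi)\Big)+CE\rho(\boldsymbol\pi)\log\frac{EK\rho(\boldsymbol\pi)}\delta
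$$

*queries.*

## Appendix D: Proofs and Derivations

We drop the subscript $A$ when it is clear. We use Chernoff's bound in the following form: a binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. Entropy and mutual information are written $\mathsf H$ and $\mathsf I$.

### Statistical Complexity

**Lemma 10.** *Fix $\boldsymbol\mu$ and nonzero shifts $s_a$. Let $\boldsymbol\mu^a$ be $\boldsymbol\mu$ with $s_a$ added to coordinate $a$, and let $A_{ea}=\pi_e(a)s_a^2$. Suppose a strategy stops and accepts with probability at least $1-\delta$ under $\boldsymbol\mu$, and at most $\delta$ under each $\boldsymbol\mu^a$. Then*

$$
\mathbb E_{\boldsymbol\mu}[\tau]\ge c\big(\rho(A)\log(1/\delta)+\Lambda(A)\big).
$$

*Proof.* Write $P=\mathbb P_{\boldsymbol\mu}$, and assume $\mathbb E\tau<\infty$. Let $\tau_e$ count the queries to mediator $e$. The chain rule and data processing for relative entropy (Kaufmann et al., 2016, Lemma 1) give, for every $a$,

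$$
\tfrac12\sum_e\mathbb E[\tau_e]A_{ea}\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\tfrac12\log\frac1\delta.
$$

Hence $\mathbb E\tau\ge\rho(A)\log(1/\delta)$. By (3), it remains to bound $\kappa(p)$ when $u=\log(1/p)\ge6$. Fix such a $p$, and fix $q\in\Sigma_K$ with $\|q\|_\infty\le p$.

*Step 1: arms that look shifted must be covered.* Draw in advance the successive rewards $X_{a,1},X_{a,2},\dots$ of every arm. Put

$$
m_a=\Big\lfloor\frac u{2s_a^2}\Big\rfloor,\qquad
L_a=\exp\Big(s_a\sum_{i\le m_a}(X_{a,i}-\mu_a)-\frac{m_as_a^2}2\Big),\qquad dQ_a=L_a\,dP.
$$

Under $Q_a$, only the first $m_a$ rewards of arm $a$ are shifted. Under $P$, the $L_a$ are independent, with mean one and second moment at most $e^{u/2}$.

Cut the run after $\lfloor T\rfloor$ queries, where $T=100\,\mathbb E\tau$. Let $\mathcal A$ be the event that it has accepted by then, so $P(\mathcal A)\ge0.98$. Since $\mathrm{Var}(\sum_aq_aL_a)\le pe^{u/2}=e^{-u/2}$,

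$$
\sum_aq_aQ_a(\mathcal A)\ge0.98-e^{-u/4}.
$$

In the cut run, let $x_e$ count the queries to $e$ and $N_a$ the observations of $a$. Put $y_a=\sum_ex_e\pi_e(a)$. The event $\mathcal A\cap\{N_a\le m_a\}$ does not depend on later rewards of $a$. It therefore has the same probability under $Q_a$ as under $\boldsymbol\mu^a$, which is at most $0.01$.

Now count the observations of $a$ only in those queries after which the running value of $y_a$ is at most $(m_a+1)/100$. This count has $Q_a$-expectation at most $(m_a+1)/100$. By Markov's inequality,

$$
Q_a\big(N_a\ge m_a+1,\ y_a\le(m_a+1)/100\big)\le0.01.
$$

Let $\mathcal F_a=\{\sum_ex_eA_{ea}\ge u/200\}$. Since $(m_a+1)s_a^2\ge u/2$, we conclude that

$$
\sum_aq_aQ_a(\mathcal F_a)\ge0.96-e^{-u/4}.\tag{4}
$$

*Step 2: these arms fit inside a $p$-random set.* The variable $\min\{1,pL_a\}$ has $P$-mean at most $p$. Choose a function $\phi_a$ with $\min\{1,pL_a\}\le\phi_a(L_a)\le1$ and mean exactly $p$. Using independent coins, put $a$ in $S$ with probability $\phi_a(L_a)$. Under $P$, the set $S$ is $p$-random. Moreover,

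$$
P(a\in S,\mathcal F_a)\ge p\,Q_a(\mathcal F_a,\ L_a\le1/p)\ge p\big(Q_a(\mathcal F_a)-e^{-u/2}\big),
$$

because $Q_a(L_a>1/p)\le p\,\mathbb E L_a^2$. Together with (4), this gives

$$
\mathbb E\Big[\frac1p\sum_{a\in S}q_a\mathbf 1_{\mathcal F_a}\Big]\ge0.96-2e^{-u/4}\ge\frac12.
$$

On each run, choose $\omega\in\Sigma_E$ with $\omega\ge x/T$. With $t=200T/u$, the event $\mathcal F_a$ implies $tA_a(\omega)\ge1$. As $q$ was arbitrary, $\kappa(p)\le200T/u$. Thus $\kappa(p)\log(e/p)\lesssim\mathbb E\tau$. ∎

**Proof of Theorem 1.** Let "accept" mean recommending arm 1.

For $V$, take $s_1=-2\Delta_1$ and $s_a=2\Delta_a$ for $a\ne1$. Arm 1 is strictly suboptimal under each $\boldsymbol\mu^a$. The error bound $\delta$ holds even if $\boldsymbol\mu^a$ has tied best arms, since the probability of accepting by a fixed time is continuous in the means. Apply Lemma 10 with $A=4A^{\boldsymbol\mu}$, and use (1).

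For $N$, take $\boldsymbol\mu=(4\varepsilon,2\varepsilon,\dots,2\varepsilon)$, $s_1=-4\varepsilon$ and $s_a=4\varepsilon$ for $a\neq1$. All means lie in $[0,1]$. Arm 1 is the only $\varepsilon$-optimal arm under $\boldsymbol\mu$, and it is not $\varepsilon$-optimal under any $\boldsymbol\mu^a$. Apply Lemma 10 with $A=16\varepsilon^2\boldsymbol\pi$. ∎

**Proof of Proposition 2.**

(1) Here $\rho(I)=\sum_{a\in I}1/A_{aa}$. Let $t=8\sqrt p\,\rho(A)$. At most $1/(4\sqrt p)$ arms have $1/A_{aa}>t/2$, so their $q$-weight is at most $1/4$. For any other arm $a$, Markov's inequality gives $\mathbb P(\rho(S)\le t\mid a\in S)\ge3/4$. Thus $v(t,p)\ge9/16$, and

$$
\kappa(p)\le8\sqrt p\,\rho(A).\tag{5}
$$

Combine this with (3).

(2) Here $v(t,p)=\min_q\sum_aq_a\min\{1,tA_{1a}\}$. Taking $q$ uniform on the $j$ smallest entries gives $\kappa(1/j)\ge1/(2A_{(j)})$. Conversely, for $j=\lceil1/(2p)\rceil$, the $j-1$ smallest entries have $q$-weight below $1/2$. Hence $\kappa(p)\le1/A_{(j)}$, while $\log(e/p)\le\log(2ej)$.

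(3) Uniform $\omega$ gives $\rho(\boldsymbol\pi)\le K$, and equality holds because the rows sum to one. For $p=\alpha$ and uniform $q$, the objective in (2) is at most $t(\alpha+|S|/K)/(\alpha K)$, whose mean is $2t/K$. So $\kappa(\alpha)\ge K/4$. For the upper bound, (3) and (5) give $\kappa(p)\le\min\{K/2,\,8\sqrt pK/\alpha\}$. Use the first bound when $p\ge\alpha^4$ and the second otherwise. ∎

### Helper Lemmas

The first lemma shows that covering half of a random set allows one to cover almost all of a sparser set.

**Lemma 11.** *Let $1/K\le p\le1$ and $0<r<p$. There are a set $X$ with $|X|<1/p$ and a map $W\mapsto F(W)$ with $\rho(F(W))\le4\kappa(p)$ such that, for an $r$-random $W$ and every $a\notin X$,*

$$
\mathbb P(a\notin F(W)\mid a\in W)\le4r/p.
$$

*Proof.* The maps $S\mapsto z(S)\in[0,1]^K$ with $\rho(z(S))\le\kappa(p)$ form a compact convex set. By (2) and the minimax theorem, one of them satisfies

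$$
\sum_aq_a\,\mathbb E[z_a(S)\mid a\in S]\ge1/2\quad\text{for all }q\in\Sigma_K\text{ with }\|q\|_\infty\le p.
$$

Let $X$ be the set of arms whose conditional mean is below $1/2$. If $|X|\ge1/p$, the uniform law on $X$ would violate this inequality. So $|X|<1/p$.

Enlarge $W$ to a $p$-random set $S$ by adding arms independently. Let $\bar z(W)=\mathbb E[z(S)\mid W]$ and $F(W)=\{a:\bar z_a(W)\ge1/4\}$. By convexity, $\rho(F(W))\le4\kappa(p)$.

If $p=1$, then $\bar z$ is constant and we are done. Otherwise, the indicators of $b\in W$ and $b\in S$ have squared correlation

$$
\varrho^2=\frac{r(1-p)}{p(1-r)}\le\frac rp.
$$

Conditioning on $W$ sends a product of $k$ standardized coordinates of $S$ to $\varrho^k$ times the corresponding product for $W$. These products form orthonormal bases, so conditioning multiplies any variance by at most $r/p$. Applied to the coordinates other than $a$, this gives $\mathrm{Var}(\bar z_a(W)\mid a\in W)\le r/(4p)$. For $a\notin X$ the conditional mean is at least $1/2$, and Chebyshev's inequality concludes. ∎

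The second lemma makes the selection online, with a guarantee for every input.

**Lemma 12.** *Let $1/K\le p\le1/(32h)$. Let $U\subseteq[K]$ be ordered, and identify it with $\{1,\dots,|U|\}$. There is a map assigning a blocked set $B(Y)\subseteq U$ to each $Y\subseteq U$ such that:*

1. *whether $b\in B(Y)$ depends only on $Y\cap[b-1]$;*
2. *$\rho(Y\setminus B(Y))\le4\kappa(p)$;*
3. *$|B(Y)\cap[n]|\le pn+p^{-5}(1+|Y\cap[n]|)$ for every $n\le|U|$.*

*Proof.* Apply Lemma 11 with $r=p^3$. Call $b\in U$ *lost* if $b\in W\setminus(F(W)\cup X)$. Then

$$
\mathbb E\sum_{b\text{ lost}}\frac1b\le\frac{4r^2h}p\le\frac{pr}8.
$$

With probability at least $1/2$, this sum is at most $pr/4$. In that case every prefix $[n]$ contains at most $prn/4$ lost arms. Let $\sigma$ be the law of $F(W)$ conditioned on this event.

Consider a fixed $B'\subseteq[n]\setminus X$ with $|B'|\ge pn/2$. If $F(W)$ misses $B'$, then every arm of $W\cap B'$ is lost. On the conditioning event, this forces $|W\cap B'|\le r|B'|/2$. By Chernoff's bound,

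$$
\sigma(F:F\cap B'=\emptyset)\le2e^{-r|B'|/8}.\tag{6}
$$

Let $\beta=r/64$. Keep a family $\mathcal V$, initially the support of $\sigma$, and process $b=1,2,\dots$ as follows.

- If $\sigma(b\in F\mid F\in\mathcal V)<\beta$, block $b$ and delete from $\mathcal V$ the sets containing $b$.
- Otherwise leave $b$ unblocked. If $b\in Y$, delete the sets not containing $b$.

Property 1 is immediate. Write $b_n=|B(Y)\cap[n]|$ and $y_n=|Y\cap[n]|$. After step $n$,

$$
\sigma(\mathcal V)\ge\beta^{y_n}(1-\beta)^{b_n}\ge\beta^{y_n}e^{-rb_n/32}>0.\tag{7}
$$

Any set remaining at the end contains $Y\setminus B(Y)$, which gives property 2.

Suppose property 3 fails at $n$. Then $b_n\geq 2/p$ and $b_n\ge pn$, so $B'=(B(Y)\cap[n])\setminus X$ has $|B'|\ge b_n/2\ge pn/2$. Every set remaining after step $n$ misses $B'$. Comparing (6) with (7) gives

$$
rb_n/32\le\log2+y_n\log(64/r).
$$

Hence $b_n\le32p^{-3}\log(64/p^3)(1+y_n)\le p^{-5}(1+y_n)$, using $p\le1/32$. This is a contradiction. ∎

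The third lemma shows that padding a sparse set with fake elements hides it at least as well as erasing most coordinates.

**Lemma 13.** *Let $0<\theta\le\varphi<1$ and $\eta=\theta/\varphi$. Suppose that, given a finite latent variable, the bits $R_b$ are independent with means at most $\theta$. Let $\xi$ be a function of the latent variable. Using independent coins, define*

- *$Y_b=1$ with probability $\varphi$, and $Y_b=R_b$ otherwise;*
- *$Z_b=R_b$ with probability $\eta$, and $Z_b$ an erasure symbol otherwise.*

*Then $\mathsf I(\xi;Y)\le\mathsf I(\xi;Z)$.*

*Proof.* Replace the coordinates of $Y$ by those of $Z$, one at a time. When replacing coordinate $b$, let $M$ denote all the other current coordinates. By the chain rule, it suffices to prove

$$
\mathsf I(\xi;Y_b\mid M)\le\mathsf I(\xi;Z_b\mid M)=\eta\,\mathsf I(\xi;R_b\mid M).
$$

By conditional independence, $x=\mathbb P(R_b=1\mid\xi,M)\le\theta$. The corresponding probability for $Y_b$ is $y(x)=\varphi+(1-\varphi)x$. Let $H_2$ be the binary entropy and $f(x)=\eta H_2(x)-H_2(y(x))$. On $(0,\theta]$,

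$$
f''(x)=\frac1{1-x}\Big(\frac{1-\varphi}{y(x)}-\frac\eta x\Big)\le\frac1{1-x}\Big(\frac1\varphi-\frac\eta\theta\Big)=0.
$$

The desired inequality is $\mathbb Ef(x)\le\mathbb Ef(\mathbb E[x\mid M])$, which holds by Jensen's inequality. ∎

### The Selection Theorem

The idea is to order the arms and protect only the first element of $G$. By Lemma 12, later elements of $G$ cannot affect whether it is blocked. It remains to find an order in which this element is nearly independent of the blocked set.

**Proof of Theorem 3.** If $p<1/K$, take $D=S$ and $I=\emptyset$. This fails with probability at most $Kp^9\le p^8$. Assume now that $p\ge1/K$.

*Step 1: reduction to a prior.* There are finitely many deterministic maps $S\mapsto(D,I)$ satisfying the constraints. The failure probability is affine in each $\theta_b$, so we may restrict to $\theta_b\in\{0,p^9\}$. By the minimax theorem for finite games, it suffices to fix a prior on $(G,(\theta_b))$ and construct a randomized map whose average failure probability is at most $10\sqrt p$.

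Put $\varphi=p^6$ and $\eta=p^3$.

*Step 2: representatives.* Fix a law of $G$ and a set $U$. A *representative* is a function of $G$ that takes a value in $G\cap U$, or the value $\bot$ when $G\cap U=\emptyset$. Choose a representative $a$ of minimum entropy, with law $q$. Order $U$ by decreasing $q_b$, and place $\bot$ last.

Let $a'$ be the first element of $G\cap U$ in this order, or $\bot$, and let $q'$ be its law. Since $q_{a'}\ge q_a$,

$$
\mathsf H(a')+\mathrm{KL}(q'\|q)=\mathbb E\log\frac1{q_{a'}}\le\mathsf H(a)\le\mathsf H(a').
$$

Therefore $q'=q$. We may thus assume that the minimum-entropy representative is the first element of $G\cap U$, in an order along which its probabilities are nonincreasing.

*Step 3: pinning.* Let $U_0=[K]$. In round $k+1$, reveal for each arm of $U_k$, independently with probability $\eta$, whether it belongs to $S$. Let $U_{k+1}$ consist of the arms still unrevealed, and let $\mathcal H_k$ be the record of the first $k$ rounds.

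Let $a_k$ be the representative from Step 2 for the set $U_k$ and the law of $G$ given $\mathcal H_k$. Put $\Psi_k=\mathsf H(a_k\mid\mathcal H_k)$, so that $0\le\Psi_k\le\log(K+1)\le h$.

To turn $a_k$ into a representative $a'$ for $U_{k+1}$, we need to change it only when it has just been revealed. This has probability at most $\eta$. Fano's inequality gives $\mathsf H(a'\mid a_k)\le\eta\log(eK/\eta)$. By minimality,

$$
\Psi_{k+1}\le\mathsf H(a'\mid\mathcal H_{k+1})\le\Psi_k-\mathsf I(a_k;\mathcal H_{k+1}\mid\mathcal H_k)+\eta\log(eK/\eta).
$$

Sum this over $0\le k<\lceil p^{-2}\rceil$. Some deterministic $k<p^{-2}$ then satisfies

$$
\mathsf I(a_k;\mathcal H_{k+1}\mid\mathcal H_k)\le hp^2+p^3\big(h+3\log(1/p)\big)\le p.\tag{8}
$$

Fix this $k$. Any given arm is revealed in the first $k$ rounds with probability at most $k\eta$, so

$$
\mathbb P(G\ne\emptyset,\ a_k=\bot)\le p.\tag{9}
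$$

*Step 4: the map.* Perform the first $k$ rounds. They determine $U=U_k$, the law $q$ of $a=a_k$, and the order on $U$. On records of prior probability zero, output two empty sets.

Draw an independent $\varphi$-random subset $W$ of $U$, and put $Y=(S\cap U)\cup W$. With $B$ from Lemma 12, output

$$
D=S\cap U^+,\quad\text{where }U^+=\{b\in U:q_b>p^6\},
\qquad I=(S\cap U)\setminus B(Y).
$$

Then $\rho(I)\le4\kappa(p)$.

Given $\mathcal H_k$ and $(G,(\theta_b))$, the coordinates of $R$ in $U$ are still independent, with means at most $p^9$. Since $|U^+|\le p^{-6}$,

$$
\mathbb P(D\not\subseteq G)\le p^3.\tag{10}
$$

Apart from the events in (9) and (10), the map can fail only if $a\in B(Y)\setminus U^+$. In the next two steps we condition on $\mathcal H_k$.

*Step 5: little weight is blocked.* Let $Y^\circ=(R\cap U)\cup W$ and $B^\circ=B(Y^\circ)$. The weights $\tilde q_b=\min\{q_b,p^6\}$ are nonincreasing; put $\tilde q_{|U|+1}=0$. Multiply property 3 of Lemma 12 by $\tilde q_n-\tilde q_{n+1}$ and sum over $n$. This gives

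$$
q(B^\circ\setminus U^+)\le\tilde q(B^\circ)\le p+p^{-5}\big(p^6+q(Y^\circ)\big).
$$

Each arm lies in $Y^\circ$ with probability at most $2p^6$. Hence

$$
\mathbb E\,q(B^\circ\setminus U^+)\le4p.\tag{11}
$$

*Step 6: the representative is rarely blocked.* On the event $\{a\ge b\}$, no arm before $b$ belongs to $G$. So $Y$ and $Y^\circ$ agree before $b$, and $b\in B(Y)$ if and only if $b\in B^\circ$. Write $Y_{<b}=Y\cap[b-1]$, and define

$$
i_b=\mathsf I(\mathbf 1\{a=b\};Y_{<b}\mid a\ge b).
$$

Let $Z$ be the observation that round $k+1$ would produce. Apply Lemma 13 to the coordinates before $b$, under the law conditioned on $\{a\ge b\}$. Adding the remaining coordinates of $Z$ can only increase the information, so $i_b\le\mathsf I(\mathbf 1\{a=b\};Z\mid a\ge b)$. The chain rule now yields

$$
\sum_b\mathbb P(a\ge b)\,i_b\le\mathsf I(a;Z).\tag{12}
$$

For any laws $P,Q$ and any event $\mathcal E$, the variational formula for relative entropy gives

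$$
P(\mathcal E)\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^{\mathbf 1_{\mathcal E}}\le\mathrm{KL}(P\|Q)+2Q(\mathcal E).
$$

Take for $P$ the joint law of $\mathbf 1\{a=b\}$ and $Y_{<b}$ given $a\ge b$, and for $Q$ the product of its marginals. After multiplying by $\mathbb P(a\ge b)$, we obtain

$$
\mathbb P(a=b,\ b\in B(Y))\le\mathbb P(a\ge b)\,i_b+2q_b\frac{\mathbb P(b\in B^\circ)}{\mathbb P(a\ge b)}.
$$

The arms with $\mathbb P(a\ge b)<\sqrt p$ form a final segment of the order, whose $q$-weight is below $\sqrt p$. Summing over the other arms outside $U^+$, and using (11) and (12), gives

$$
\mathbb P(a\in B(Y)\setminus U^+)\le\sqrt p+\mathsf I(a;Z)+8\sqrt p.
$$

Finally, average over $\mathcal H_k$ and use (8), (9) and (10). The failure probability is at most $9\sqrt p+2p+p^3\le10\sqrt p$. ∎

### Algorithm Analysis (Known Mediators' Policies)

**Lemma 14.** *Search always uses at most $C(\rho(A)\log(1/\delta)+\ell^3\Lambda(A))$ queries. With probability at least $1-\delta$, both of the following hold: any returned arm has $\nu_a>0$, and an arm is returned if $\max_a\nu_a\ge1$.*

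*Proof.* We have $p_k\le p_1=(\delta/(22h))^2\le1/(32h)$, so Theorem 3 applies at every stage. Condition on the history before stage $k$, and let $G_k=\{a\in S_k:\nu_a>l_k\}$.

Within the stage, the observed sets $O$ are independent of the rewards. Given these sets, the arms pass independently. An arm with $\nu_a\le l_k$ passes with probability at most

$$
\exp(-n_{k,a}w_a^2g_k^2/8)\le p_k^9.
$$

Conditioning also on $G_k$, the set $S_k$ therefore has the form required by Theorem 3. The selection fails with probability at most $10\sqrt{p_k}$.

Suppose $I_{k-1}$ contains an arm with $\nu_a\ge l_{k-1}$, and fix one. Its number of observations is binomial, with mean at least $146u_k/(g_kw_a)^2\ge2n_{k,a}$. It fails to pass with probability at most $e^{-n_{k,a}/4}+p_k^9\le p_k$. If it passes, then $G_k\ne\emptyset$.

The total probability of these failures is at most $11\sum_k\sqrt{p_k}\le22\sqrt{p_1}\le\delta$. If none occurs, a returned arm lies in some $G_k$ and so has $\nu_a>0$. If also $\max_a\nu_a\ge1$, then by induction each stage either returns an arm or leaves in $I_k$ an arm with $\nu_a>l_k$. Since $I_J=\emptyset$, an arm is returned.

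It remains to count queries. The entries of $A$ are at most one, so nonempty sets have covering cost at least one, and rounding costs at most a factor two. By (3), the first stage uses

$$
O(u_1\rho(A))=O\big(\rho(A)\log(1/\delta)+\ell\Lambda(A)\big)
$$

queries. For $k\ge2$,

$$
u_k\,\rho(I_{k-1})\le8u_{k-1}\kappa(p_{k-1})\le8\Lambda(A),
$$

so stage $k$ uses $O(J^2\Lambda(A))$ queries. Finally, $J\le2+\log_2h\le2\ell$. ∎

**Proof of Theorem 4.** The calls to Search use the lengths $L_j=(2/3)^j>\varepsilon$. Their risks sum to at most $\delta$, because $\sum_j\varepsilon/L_j\le3$.

Suppose all calls succeed. A returned arm has mean above $x+L/3$, and the answer "none" implies $\max_a\mu_a<x+2L/3$. By induction, the incumbent has mean at least $x$ and the best mean is at most $x+L$. The final incumbent is therefore $\varepsilon$-optimal.

Call $j$ has matrix $A=L_j^2\boldsymbol\pi/9$. The total number of queries is at most

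$$
C\sum_jL_j^{-2}\Big(\rho(\boldsymbol\pi)\log\frac{3L_j}{\varepsilon\delta}+\ell^3\Lambda(\boldsymbol\pi)\Big).
$$

The ratios $L_j/\varepsilon$ exceed one and form a geometric sequence, so this sum has the stated order. ∎

**Proof of Theorem 5.** Take $\bar\mu_a=\mu_a$, $w_1=-\Delta_1/2$ and $w_a=\Delta_a/2$ for $a\neq1$, so that $A=A^{\boldsymbol\mu}/4$. For $i=1,2,\dots$, call Search with risk $\delta2^{-i-1}$. Recommend arm 1 at the first answer "none".

Suppose the true means are $\boldsymbol\lambda$. If all normalized means are below one, then for every $a\ne1$,

$$
\lambda_1>\mu_1-\Delta_2/2\ge\mu_a+\Delta_a/2>\lambda_a.
$$

So whenever arm 1 is not optimal, Lemma 14 bounds the probability of ever recommending it by $\delta/2$.

Under $\boldsymbol\mu$, all normalized means vanish. Call $i$ is then reached with probability at most $2^{-(i-1)}$, and the expected cost is $O(\rho(A)\log(1/\delta)+\ell^3\Lambda(A))$.

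To ensure stopping on all instances, alternate queries with an independent $\delta/2$-correct strategy and return the first answer. One such strategy is successive elimination fed by uniformly chosen mediators. The combination is $\delta$-correct and at most doubles the cost. Conclude with (1). ∎

### Algorithm Analysis (Unknown Mediators' Policies)

**Proof of Theorem 9.** In round $i=1,2,\dots$, query each mediator $2^i$ times, and let $\hat\pi_e(a)$ be the observed frequencies. Put

$$
\zeta_i=2^{-i}\log(8EKi^2/\delta),\qquad\pi^-_e(a)=\tfrac12\big(\hat\pi_e(a)-\zeta_i\big)_+.
$$

Stop when $\rho(\boldsymbol\pi^-)\le1/\zeta_i$, where a zero column gives $\rho=\infty$.

A binomial variable $M$ with mean $m$ has $\mathbb Ee^{M}\le e^{2m}$ and $\mathbb Ee^{-M}\le e^{-m/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$
\pi_e(a)/4-\zeta_i\le\pi_e^-(a)\le\pi_e(a)\quad\text{for all }i,e,a.
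$$

Work on this event. Once $\zeta_i\le1/(8\rho(\boldsymbol\pi))$, an optimal cover for $\boldsymbol\pi$ shows that $\rho(\boldsymbol\pi^-)\le8\rho(\boldsymbol\pi)\le1/\zeta_i$. So this phase uses $O(E\rho(\boldsymbol\pi)\log(EK\rho(\boldsymbol\pi)/\delta))$ queries.

At the stopping round, consider a cover of $z$ with cost $t$ under $\boldsymbol\pi$. Under $\boldsymbol\pi^-$, it gives each arm at least $z_a/4-t\zeta_i$. The deficit can be covered at cost $t\zeta_i\rho(\boldsymbol\pi^-)\le t$. Hence $\rho_{\boldsymbol\pi^-}(z)\le8\rho_{\boldsymbol\pi}(z)$ for every $z$, and so $\Lambda(\boldsymbol\pi^-)\le8\Lambda(\boldsymbol\pi)$.

Now run Thin and Select with $\boldsymbol\pi^-$ and risk $\delta/2$. Its analysis uses the policies only as lower bounds on observation probabilities, so Theorem 4 applies. ∎

### Further Results

**Proof of Theorem 6.** Let $d$ be large and $b=2^d$. The arms are arm 1, with mean one, and the non-root nodes of the complete $b$-ary tree of depth $d$, with mean zero. All gaps equal one, and $\log K\asymp d^2$. Write $|a|$ for the depth of node $a$.

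A *binary subtree* contains the root and exactly two children of each of its nodes of depth below $d$. For a nonempty set $I$ of non-root nodes, let

$$
w(I)=\max_{\mathcal T\text{ binary subtree}}\ \sum_{a\in I\cap\mathcal T}2^{-|a|}\ \ge\ 2^{-d}.
$$

Let $\gamma=2^{-d}/(2K)$. For each such $I$ there is a mediator that plays each $a\in I$ with probability $\gamma/w(I)$. It plays arm 1 with the remaining probability, which is at least $1/2$. This mediator covers $I\cup\{1\}$ at cost $w(I)/\gamma$.

For every binary subtree $\mathcal T$ and every mediator $e$, summing over non-root nodes,

$$
\sum_{a\in\mathcal T}2^{-|a|}\pi_e(a)\le\gamma.\tag{13}
$$

It follows that $\rho(\boldsymbol\pi)=d/\gamma$, and $T^*\asymp d/\gamma$.

*The bound on $V$.* By Theorem 5, it suffices to show $\Lambda(\boldsymbol\pi)\lesssim d/\gamma$. Let $S$ be $p$-random and $u=\log(1/p)$.

If $u\le4\log b$, let $I$ contain the nodes of $S$ with at most $2pd$ strict ancestors in $S$. By Markov's inequality, each node of $S$ is kept with conditional probability at least $1/2$. The sum defining $w(I)$ is the average number of nodes of $I$ on a root-to-leaf path of $\mathcal T$, so $w(I)\le2pd+1$. Thus $\gamma\kappa(p)(1+u)\le2d+1+4\log b\lesssim d$.

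If $u>4\log b$, let $j=\lfloor u/(2\log b)\rfloor-1$. Then $1\le j\le d$ and $b^{j+1}\le p^{-1/2}$. Discard the nodes of depth at most $j$, whose $q$-weight is at most $\sqrt p$. For a deeper node $a$, let $a^\uparrow$ be its ancestor $j$ levels up. Keep $a\in S$ unless some other deep node $a'\in S$ has $a'^\uparrow$ equal to $a^\uparrow$ or to one of its ancestors.

There are at most $db^j\le p^{-1/2}$ possible nodes $a'$, so $a$ is kept with conditional probability at least $1-\sqrt p$. The nodes $a^\uparrow$ of the kept arms are distinct and form an antichain. Kraft's inequality in $\mathcal T$ then gives $w(I)\le2^{-j}$. Since $(1-\sqrt p)^2\ge1/2$,

$$
\gamma\kappa(p)(1+u)\le2^{-j}\big(1+2(j+2)\log b\big)\lesssim d.
$$

*The lower bound.* Draw all reward sequences in advance. With probability at least $1-\sum_{n\ge1}e^{-9n/2}\ge0.98$, the empirical mean of arm 1 never exceeds $4$.

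Call a node *lucky* if its first $n=\lfloor c_0d\rfloor$ rewards all exceed $4$. For a small absolute constant $c_0$, nodes are lucky independently with probability at least $b^{-1/2}$. Build a binary subtree $\mathcal T$ from the root down, choosing two lucky children whenever possible. All its non-root nodes are lucky, except with probability at most $2^de^{-\sqrt b/8}$, which tends to zero.

With probability at least $1/2$, both events hold and the strategy recommends arm 1. Every non-root node of $\mathcal T$ has then been observed at least $n$ times. Writing $N_a$ for the number of observations of $a$, we get $\sum_{a\in\mathcal T}2^{-|a|}N_a\ge dn$.

Given the reward sequences, $\mathcal T$ is fixed. By (13), each query increases this sum by at most $\gamma$ in conditional expectation. Therefore

$$
\mathbb E\tau\ge\frac{dn}{2\gamma}\gtrsim T^*\sqrt{\log K}.\qquad\blacksquare
$$

**Proof of Proposition 7.** For $1/K\le r\le p/32$, Lemma 11 gives

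$$
v(4\kappa(p),r)\ge(1-r/p)(1-4r/p)\ge0.8.\tag{14}
$$

Compute $\rho=\rho(A)$ by linear programming. Consider the powers of two $p\in[1/K,1]$ and the budgets $t=2^{-i}\rho$ for $0\le i\le\lceil\log_2h\rceil$.

The expression inside the expectation in (2) lies in $[0,K]$ and is $K$-Lipschitz in $q$ for the $\ell_1$ norm. Apply Hoeffding's inequality on a net of size $(CK)^K$. With probability at least $2/3$, using $O(K^3h)$ sampled sets for each $p$ estimates all these values $v(t,p)$ within $0.1$. Each empirical problem becomes a linear program after dualizing the inner maximizations.

Let $\hat\kappa(p)$ be the least budget on the grid whose estimate is at least $0.65$. Output $\hat\Lambda=\max_p\hat\kappa(p)\log(e/p)$.

We have $\kappa(p)\le\hat\kappa(p)\le\rho$. For $p\le1/32$, (14) also gives $\hat\kappa(p)\le\max\{8\kappa(32p),\rho/h\}$. With (3), this shows $\hat\Lambda\lesssim\Lambda$.

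Conversely, for $r\le1/64$, choose a power of two $p\in[32r,64r)$. Then (14) gives $\kappa(r)\le4\hat\kappa(p)$. For $r>1/64$, we have $\kappa(r)\le\kappa(1)\le\hat\kappa(1)$. Hence $\Lambda\lesssim\hat\Lambda$. ∎

**Proof of Proposition 8.** We use the disjoint groups of Chen, He and Zhang (2023). For $j=1,\dots,n$, take $2^{n-j}$ groups of size $m_j=2^{2^j}$. Each mediator reveals one whole group. Then $\ell\asymp n$.

Consider the PAC instance from the proof of Theorem 1. For each group, a PAC strategy yields a test of that group's means, with the other groups simulated internally. By Lemma 10 and Proposition 2(2), a group of size $m_j$ is queried at least $c\varepsilon^{-2}\log m_j$ times in expectation. Summing over the groups gives $N\gtrsim n2^n/\varepsilon^2$.

A $p$-random set meets, in expectation, at most

$$
M(p)=\sum_j2^{n-j}\min\{1,m_jp\}
$$

groups, and $M(p)\ge1$ for $p\ge1/K$. Markov's inequality gives $\kappa(p)\le1+2M(p)\le3M(p)$.

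Let $u=\log(1/p)$. The terms with $2^j\ge u/2$ sum to $O(2^n/(1+u))$, and the others sum to at most $2^ne^{-u/2}$. Hence $\Lambda(\boldsymbol\pi)\lesssim2^n$, and so $N\gtrsim\ell\Lambda(\boldsymbol\pi)/\varepsilon^2$. ∎
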